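# Entropy Functions Cannot Approximate Submodular Functions Everywhere within $n^{1/3-\epsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The joint entropy of a collection of random variables is a monotone submodular function, and many submodular functions used in practice arise in this way. Not all of them do, because entropy obeys inequalities that do not follow from submodularity.

In this paper we ask how well an entropy function can approximate a monotone submodular function on every subset of a ground set of size $n$. The alphabets may be arbitrarily large, and there is no limit on queries, running time or description length.

We show that for every $\epsilon>0$ and all sufficiently large $n$, some matroid on $n$ elements, of rank at most $n^{1/3}$, has no approximation by an entropy function within a factor less than $n^{1/3-\epsilon}$. The same holds for limits of entropy functions and for rank functions of subspace arrangements of any dimension. The main technique divides the rank of the sets on one side of an information inequality by an arbitrarily large constant. It keeps the bound on their size and weakens the inequality only by an absolute constant.

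In terms of the rank $r$, the exponent is optimal: our bound is at least $r^{1-3\epsilon}$, and a single shared random bit achieves the factor $r$.

## 1 Introduction

Let $E$ be a finite set. A function $f:2^E\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq E$. It is a *polymatroid* if it is also monotone and $f(\emptyset)=0$. We identify a *matroid* with its rank function, an integer polymatroid whose value on each singleton is at most 1.

Given jointly distributed random variables $(\xi_x)_{x\in E}$ with finite ranges, their *entropy function* assigns to $S$ the joint entropy of $(\xi_x)_{x\in S}$. Every entropy function is a polymatroid [9].

### 1.1 Background

The polymatroid axioms are Shannon's basic inequalities. Zhang and Yeung [20] showed that they do not characterize entropy, even up to limits. Indeed, membership in the closure of the set of entropy functions is undecidable [19].

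Entropy is nevertheless very expressive. It represents coverage functions, facility location and other standard objectives [12]. After scaling and taking limits, it represents all linear and algebraic matroids [17]. One might hope that every polymatroid is close to an entropy function, so that arguments using only submodularity lose little.

Goemans, Harvey, Iwata and Mirrokni [10] approximated every polymatroid on $n$ elements within a factor $O(\sqrt n\log n)$ by a function $\sqrt{c(S)}$, where $c$ is additive and non-negative. Such a function is a coverage function, and hence an entropy function. To see this, write
$$\sqrt{c(S)}=\frac1{2\sqrt\pi}\int_0^\infty\bigl(1-e^{-u\,c(S)}\bigr)\,u^{-3/2}\,du,$$
and note that $1-e^{-u\,c(S)}$ is the probability that a suitable random set meets $S$. The lower bound in [10] concerns the number of oracle queries. It does not address whether better entropy approximations exist.

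### 1.2 Contributions

We study the following problem.

**Problem 1** *For what values of $\alpha$ does every polymatroid $f$ on $[n]$ admit an entropy function $\hat f$ with $\hat f(S)\le f(S)\le\alpha\hat f(S)$ for all $S\subseteq[n]$?*

The Zhang–Yeung inequality, applied to the Vámos matroid, gives $\alpha\ge34/33$. We know of no published lower bound that grows with $n$.

Our result holds for the larger class of *self-adhesive* polymatroids, defined in Section 2. This class contains all entropy functions and all rank functions of subspace arrangements over division rings. It is closed under non-negative combinations and limits.

**Theorem 1** *For every $\epsilon>0$ and all sufficiently large $n$, there is a matroid $f$ on $[n]$ of rank at most $n^{1/3}$ with the following property. If $\hat f$ is a self-adhesive polymatroid and $\hat f\le f\le\alpha\hat f$, then $\alpha\ge n^{1/3-\epsilon}$.*

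The theorem and its proof have the following consequences.

- For matroids of rank $r$, no bound of the form $O(r^{1-\delta})$ with $\delta>0$ is possible. Giving all non-loops the same fair bit achieves $\alpha=r$, so the optimal exponent in $r$ is 1.
- Some information inequality in $n$ variables is violated by a factor $n^{1/3-\epsilon}$ by a matroid (Section 7.1).
- For disjunctive Datalog rules with $n$ variables and identical cardinality constraints, the exponent of the polymatroid bound can be $n^{1/3-\epsilon}$ times that of the entropic bound (Section 7.2).

The construction is probabilistic, and the threshold on $n$ grows very quickly as $\epsilon\to0$. We prove no upper bound in terms of $n$ beyond the one from [10].

### 1.3 Related work

Balcan and Harvey [3] constructed matroids that cannot be learned or succinctly represented within a factor better than $\tilde\Omega(n^{1/3})$. Coverage functions have succinct sketches [2], so the same bound holds for approximation by coverage functions [8]. This is a counting argument, and it needs the approximating functions to have short approximate descriptions. Theorem 1 reaches the same exponent without that assumption.

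The polymatroid and entropic bounds for database queries were separated by Abo Khamis, Ngo and Suciu [1]. Lanzinger, Merkl and Suciu [13] separate related width parameters. Blasiak, Kleinberg and Lubetzky [5] used lexicographic products to amplify a small violation of an inequality into a polynomial gap in network coding. Section 3 follows their general strategy with a different product. An exact tensor product is unavailable, since matroids need not have one [14, 4].

Several other ideas are borrowed.

- Defining a matroid by minimizing size minus relations is Hrushovski's method [11]. Truncating such a formula on an expander is due to Balcan and Harvey [3].
- Section 4 is in the spirit of Chan's balancing of information inequalities [6]. Chan's operation adds sets of high rank to both sides, which we must avoid.
- Section 5 adapts Siegel's use of sparse tuples to obtain limited independence [18], and Davis's method of gluing copies of a space along faces [7].

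### 1.4 Approach

Suppose that random sets $A$ and $B$ satisfy
$$\mathbb E\,h(B)\le\lambda\,\mathbb E\,h(A)\tag{1}$$
for every $h$ in a class of polymatroids. If $\hat f$ belongs to the class and $\hat f\le f\le\alpha\hat f$, then
$$\alpha\ \ge\ \frac{\mathbb E f(B)}{\lambda\,\mathbb E f(A)}.\tag{2}$$

Section 3 raises such an example to the power $t$ and places it on roughly $(|B|\,|A|^2)^t$ elements. To obtain the exponent $1/3$ we therefore need an almost perfect starting example. Both sets should have size about $m$, the set $B$ should be independent, and $f(A)$ and $\lambda$ should be $m^{o(1)}$.

Powers of the Vámos matroid make (2) unbounded, but the ratio is tiny compared with the size and rank of $A$. Section 4 shows that $B$ can be enlarged, at no cost in (1), until its expected size equals that of $A$. This lets us take long products without losing control of sizes. Section 5 uses these products to divide $f(A)$ by any prescribed constant, while keeping the sizes at most $m$ and multiplying $\lambda$ by 36. Iterating gives the required example.

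## 2 Mathematical Preliminaries

We write $h(S\mid T)=h(S\cup T)-h(T)$, and $\log$ is to base 2. The three lemmas of this section are proved in the appendix.

**Self-adhesive polymatroids.** For $Y\subseteq E$, let $E'$ be a second copy of $E$, identified with $E$ along $Y$. A submodular function $h$ on $E$, not necessarily monotone, has the *copy property* if for every $Y$ there is a submodular $\tilde h$ on $E\cup E'$ that agrees with $h$ on both copies and satisfies
$$\tilde h(U\cup U')=h(U)+h(U')-h(Y)\qquad\text{whenever }Y\subseteq U\subseteq E,\ \ Y\subseteq U'\subseteq E'.\tag{3}$$
A polymatroid is *self-adhesive* [16] if $\tilde h$ can always be chosen to be a polymatroid. Let $\mathcal H$ denote this class. We use the following facts.

(P1) Entropy functions belong to $\mathcal H$: resample the variables outside $Y$ conditionally on those in $Y$. So do rank functions of subspace arrangements: glue two copies of the ambient space along the span of the subspaces indexed by $Y$. The class is closed under non-negative combinations and, by compactness, under limits.

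(P2) Given sets $P_x\subseteq E$ for $x\in Q$, write $P(U)=\bigcup_{x\in U}P_x$. If $h\in\mathcal H$ and $W\subseteq E$, then $U\mapsto h(P(U)\mid W)$ belongs to $\mathcal H$. To copy it over $Y$, copy $h$ over $W\cup P(Y)$. When $W=\emptyset$ we call this function a *bundling* of $h$.

(P3) The functions with the copy property form a convex cone. It contains $S\mapsto|S|$ and $S\mapsto-|S|$.

**The Zhang–Yeung inequality.** For sets $S_1,\dots,S_4$, write $h_{12}=h(S_1\cup S_2)$ and so on. Let $\mathcal Z$ be the class of polymatroids that satisfy
$$4h_{123}+h_{124}+h_{34}+2h_1+2h_2+h_3\ \le\ 3h_{12}+3h_{13}+3h_{23}+h_{14}+h_{24}\tag{4}$$
for all choices of the four sets. This class is closed under bundling.

**Lemma 2** *Let $h$ have the copy property, and let $h^\uparrow(S)=\min_{T\supseteq S}h(T)$. Then $h^\uparrow-h^\uparrow(\emptyset)\in\mathcal Z$.*

**Matroids from patterns.** Let $F_0$ be a matroid. A *pattern* is an object with a *support* $Z$, which is a subset of the ground set, and an integer *discount* $\nu$. Its *value* is $F_0(Z)-\nu$.

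**Lemma 3** *Let $R$ be a positive integer. Let $\mathcal T$ be a finite family of patterns of non-negative value, including one with $Z=\emptyset$ and $\nu=0$. Suppose that for any two members $(Z_1,\nu_1)$, $(Z_2,\nu_2)$ of value less than $R$, there are members $(Z_\wedge,\nu_\wedge)$, $(Z_\vee,\nu_\vee)$ with*
$$Z_\wedge\subseteq Z_1\cap Z_2,\qquad Z_\vee\supseteq Z_1\cup Z_2,\qquad \nu_\wedge+\nu_\vee\ \ge\ \nu_1+\nu_2+F_0(Z_\vee\mid Z_1\cup Z_2).\tag{5}$$
*Then the following function is a matroid:*
$$F(S)=\min\Bigl\{R,\ \min_{(Z,\nu)\in\mathcal T}\bigl(F_0(S\cup Z)-\nu\bigr)\Bigr\}.$$

**Sparse lifts.** Let $I$ and $D$ be non-empty finite sets. An *$(I,D)$-lift of order $L$* is a bipartite graph of the following form. One side has $L$ vertices of each type $i\in I$, called *parts*. The other has $L$ vertices of each type $d\in D$, called *hubs*. For each $i$ and $d$, the edges between these two types form a perfect matching.

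The lift is *$(\Lambda,K)$-sparse* if the following holds. Take any set of at most $K$ hubs and a *root*, which is either a part or one of these hubs. Then the hubs can be ordered, with the root first if it is a hub, so that each has at most $\Lambda$ old neighbors. Here a neighbor is *old* if it is the root or is adjacent to an earlier hub, and *new* otherwise. Each part is new for at most one hub.

**Lemma 4** *For all $I$, $D$ and $K\ge2$, there is a $(1,K)$-sparse lift. There is also a $(6,K)$-sparse lift of order $16\cdot2^{|I|}|D|K^2$.*

**Certificates.** A *certificate for a class $\mathcal C$ with loss $\lambda$* is a triple $(f,A,B)$. Here $f$ is a loopless matroid, and $A$ and $B$ are random subsets of its ground set that satisfy (1) for every $h\in\mathcal C$ on that ground set. The set $A$ is drawn from a finite list of non-empty *sources*, and $B$ from a finite list of *targets*. Entries of probability zero are allowed.

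The certificate is *partitioned* if the targets are non-empty independent sets that partition the ground set.

## 3 Powers of a Certificate

In this section we prove the following result. It is used twice, first with $\Lambda=1$ and then with $\Lambda=6$.

**Proposition 5** *Let $\mathcal C$ be closed under bundling, and let $(f,A,B)$ be a partitioned certificate for $\mathcal C$ with loss $\lambda$. Suppose that its sources have rank at most $a$ and size at most $s$, and that its targets have size at most $p$. Fix an integer $w_0\ge1$ and $\Lambda\in\{1,6\}$.*

*For every $t\ge1$ there is a positive integer $\ell$ with the following property. For every $n\ge22\,\ell w_0^3(ps^2)^t$, there is a certificate $(g,A',B')$ for $\mathcal C$ on $[n]$ with loss $\lambda^t$ and*
$$g([n])\le\tfrac12\ell w_0\,p^t,\qquad g(A')\le\ell w_0\,(\Lambda a+s/w_0)^t,\qquad \mathbb E\,g(B')\ge\tfrac12\ell w_0\,(\mathbb E|B|)^t.$$
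*If $\Lambda=6$ then $\ell=O(t2^t)$, with a constant depending only on the given certificate and $w_0$.*

### 3.1 The construction

Let $Q$ be the ground set of $f$. Denote the targets by $B_j$ ($j\in J$) and the sources by $A_e$ ($e\in D$). Put $\Delta=w_0p^t$ and $K=2\Delta$.

We define structures $\Gamma_0,\dots,\Gamma_t$. Each $\Gamma_i$ has a ground set $E_i$, a random target $B^{(i)}\subseteq E_i$, and a finite probability space $D_i$ of *top clusters*. A cluster $d$ has a set $S(d)\subseteq E_i$ and an integer weight $w(d)$.

The structure $\Gamma_0$ has one point. This point is its target, and also its only cluster, of weight $w_0$.

To build $\Gamma_{i+1}$, take a $(\Lambda,K)$-sparse $(J,D_i)$-lift from Lemma 4. For each part $u$ of type $j$ and each $y\in B_j$, take a copy of $\Gamma_i$, labeled $(u,y)$. Let $E_{i+1}$ be the disjoint union of their ground sets.

Let $G$ be a hub of type $d$. For $y\in B_j$, let $\langle G,y\rangle$ be the cluster $d$ in the copy $(u,y)$, where $u$ is the neighbor of $G$ of type $j$. Put $w_G=w(d)$ and
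$$\phi_G(T)=\Lambda w_G\,f(T)+|T|\qquad(T\subseteq Q).$$

- The top clusters of $\Gamma_{i+1}$ are the pairs $(G,e)$. Such a pair has set $\bigcup_{y\in A_e}S(\langle G,y\rangle)$ and weight $\phi_G(A_e)$. To draw one, draw $d$, a uniform hub of type $d$, and $e$.
- To draw $B^{(i+1)}$, draw $j$, a uniform part $u$ of type $j$, and $B^{(i)}$. Take the union of this same set $B^{(i)}$ over the copies $(u,y)$ with $y\in B_j$.

By induction, every $d\in D_i$ satisfies $1\le|S(d)|\le s^i$ and $w_0\le w(d)\le w_0(\Lambda a+s/w_0)^i$. Also $|B^{(i)}|\le p^i$ and $\mathbb E|B^{(i)}|=(\mathbb E|B|)^i$.

We claim that every $h\in\mathcal C$ on $E_i$ satisfies
$$\mathbb E\,h(B^{(i)})\le\lambda^i\,\mathbb E_{d\in D_i}\,h(S(d)).\tag{6}$$
This is trivial for $i=0$. For the inductive step, fix a part $u$ of type $j$. Bundle together the occurrences of each point of $E_i$ in the copies $(u,y)$, and apply (6). The set on the right is $\bigcup_{y\in B_j}S(\langle G,y\rangle)$, where $G$ is the neighbor of $u$ of type $d$. When $u$ is uniform of type $j$, this hub is uniform of type $d$. Now fix $G$, and apply the given certificate to the bundling with $P_y=S(\langle G,y\rangle)$. Averaging gives (6) for $i+1$.

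The *clusters* of $\Gamma_i$ are its top clusters together with the clusters of all its copies. Let $N_i$ be their number. If $\Lambda=6$, Lemma 4 gives $N_{i+1}\le C_0K^2N_i^2$, where $C_0$ depends only on the given certificate. Hence $N_t\le(C_0K^2)^{2^t}$ and $\log N_t=O(t2^t)$.

### 3.2 Patterns

A pattern $X$ of $\Gamma_0$ is a subset of $E_0$. It *contains* the cluster of $\Gamma_0$ if it is non-empty. We put $Z(X)=X$ and $\delta(X)=w_0|X|$.

A pattern $X$ of $\Gamma_{i+1}$ consists of a pattern $X^C$ for each copy $C$ of $\Gamma_i$, and a set $T_G\subseteq Q$ for each hub. We require that for each $y\in T_G$, the cluster $\langle G,y\rangle$ is contained in the pattern of its copy. The pattern $X$ *contains* the top cluster $(G,e)$ if $A_e\subseteq T_G$. We put $Z(X)=\bigcup_CZ(X^C)$ and
$$\delta(X)=\sum_C\delta(X^C)+\sum_G\bigl(\phi_G(T_G)-w_G|T_G|\bigr).$$

Patterns are closed under componentwise intersection and union. The map $Z$ preserves both operations, and $\delta$ is submodular. By induction, the smallest pattern containing a top cluster $d$ has $Z=S(d)$ and $\delta=w(d)$.

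Call a hub *active* if $T_G\neq\emptyset$. A pattern is *tame* if each lift occurring in the structure, in any copy and at any level, has at most $K$ active hubs.

**Lemma 6** *Let $X$ be a tame pattern of $\Gamma_i$. Then $\delta(X)\ge0$, and the following hold.*

*(a) Each lift occurring in $\Gamma_i$ has at most $\delta(X)$ active hubs.*

*(b) $Z(X)$ is covered by the sets of at most $\delta(X)$ clusters.*

*(c) If $X$ contains a top cluster $d$, then $\delta(X)\ge w(d)$, and $Z(X)\setminus S(d)$ is covered by the sets of at most $\delta(X)-w(d)$ clusters.*

*(d) If $Z(X)$ includes a target $W$ of $\Gamma_i$, then $\delta(X)\ge w_0|W|$.*

**Proof.** We use induction, the case $i=0$ being clear. Choose a root, and order the active hubs of the top lift by sparsity.

For $y\in T_G$, charge the copy containing $\langle G,y\rangle$ to $G$ if its part is new for $G$. Each copy is charged at most once. Since $B_j$ is independent, $|T_G\cap B_j|\le f(T_G)$. Thus at most $\Lambda f(T_G)$ elements of $T_G$ produce no charge. It follows that
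$$\delta(X)=\sum_{C\text{ uncharged}}\delta(X^C)+\sum_G\ \sum_{C\text{ charged to }G}\bigl(\delta(X^C)-w_G\bigr)+\sum_G\beta_G,\tag{7}$$
where $\beta_G\ge|T_G|$, and $\beta_G=\phi_G(T_G)$ if $G$ is the root. By induction, every summand is non-negative.

If the root is a part, its copies are uncharged. Hence $\delta(X)$ is at least the sum of $\delta(X^C)$ over the copies of any one part. This gives (d). It also gives (a), since the top lift has at most $\sum_G|T_G|\le\delta(X)$ active hubs.

For (b), cover $Z(X^C)$ by $\delta(X^C)$ clusters if $C$ is uncharged. If $C$ is charged to $G$, use $\langle G,y\rangle$ and $\delta(X^C)-w_G$ further clusters. There are at most $\sum_G|T_G|$ charged copies, so (7) bounds the total.

For (c), let $d=(G,e)$ and take $G$ as the root. Then $\beta_G\ge w(d)+|T_G\setminus A_e|$. Use the same cover, omitting the clusters $\langle G,y\rangle$ with $y\in A_e$. □

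### 3.3 Shrinking the ground set

Let $\ell=2\lceil\log(4N_t)\rceil$. For each $x\in E_t$, let $P_x$ be the set of outcomes of $\ell w_0$ independent uniform draws from $[n]$. We claim that, with positive probability,
$$|P(Z)|\ \ge\ \ell w_0|Z|-\ell\kappa/2\tag{8}$$
whenever $Z$ is covered by the sets of $\kappa\le2\Delta$ clusters.

The quantity $\ell w_0|Z|-|P(Z)|$ counts repeated draws and is monotone in $Z$. So it suffices to consider unions of $\kappa\ge1$ clusters. Such a union involves $M\le\kappa s^t\ell w_0$ draws. With $z=\ell\kappa/2$, the probability of at least $z$ repeats is at most
$$\binom Mz\Bigl(\frac Mn\Bigr)^z\le\Bigl(\frac{eM^2}{zn}\Bigr)^z\le\Bigl(\frac{4e}{22}\Bigr)^z\le(4N_t)^{-\kappa}.$$
A union bound proves the claim. Fix sets $P_x$ satisfying (8).

Apply Lemma 3 to the free matroid on $[n]$, with $R=\ell\Delta/2$. Let $\mathcal T$ consist of the tame patterns of $\Gamma_t$ with $\delta(X)\le2\Delta$. Give $X$ the support $P(Z(X))$ and the discount $\ell\,(w_0|Z(X)|-\delta(X))$. By Lemma 6(b) and (8), its value lies between $\ell\delta(X)/2$ and $\ell\delta(X)$.

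Two patterns of value less than $R$ both have $\delta<\Delta$. By Lemma 6(a), their intersection and union are tame. Both belong to $\mathcal T$, because $\delta$ is submodular and is non-negative on tame patterns. The discount is supermodular, and the support of the union is the union of the supports. So (5) holds, and we obtain a matroid $g$ of rank at most $R$. It is loopless, since each non-empty pattern in $\mathcal T$ has value at least $\ell/2\ge1$.

Let $A'=P(S(d))$ for a random $d\in D_t$, and let $B'=P(B^{(t)})$. By (6) and bundling, the loss is $\lambda^t$. If $w(d)\le2\Delta$, the smallest pattern containing $d$ gives $g(A')\le\ell w(d)$. Otherwise this bound follows from $g\le R$.

Finally, let $W$ be a target of $\Gamma_t$. We show that $g(P(W))\ge\ell w_0|W|/2$. This is clear if $g(P(W))=R$. Otherwise the minimum is attained by a pattern $X$ with $\delta(X)<\Delta$. Adding the points of $W$ to $X$ leaves the discount unchanged and raises $\delta$ by at most $\Delta$. The resulting pattern belongs to $\mathcal T$, and its value is $g(P(W))$. Lemma 6(d) now gives the bound. This proves Proposition 5. □

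## 4 Balanced Certificates

We next obtain certificates with an arbitrarily large ratio in which the two random sets have equal expected size.

**Lemma 7** *For every $\gamma\ge1$ there are a certificate $(g,A,T)$ for $\mathcal H$ with loss 1 and an integer $a\ge1$ such that*
$$g(A)\le a\ \text{ always},\qquad \mathbb E\,g(T)\ge\gamma a,\qquad \mathbb E|T|=\mathbb E|A|.$$

**Proof.** The Vámos matroid has rank 4 and consists of four disjoint independent pairs $S_1,\dots,S_4$. The union of any two of them has rank 3, except that $S_3\cup S_4$ has rank 4. The union of any three has rank 4. Each side of (4) has total coefficient 11. On this matroid, the left side equals 34 and the right side equals 33.

Choose a basis of each of the six sets on the left. Take their disjoint union, making repeated elements parallel. Let the targets be these six bases. Let the sources be the preimages of the five sets on the right. Use the coefficients of (4), divided by 11, as probabilities.

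Applying (4) to the preimages of the $S_i$, and then using monotonicity, shows that this is a partitioned certificate for $\mathcal Z$ with loss 1. Its sources have rank at most 3, and its expected target size is $34/11$.

Apply Proposition 5 with $\Lambda=1$ and $w_0=100s$. Since $34/11>3.01$, a large $t$ gives a certificate $(g,A,B)$ for $\mathcal Z$ with loss 1 and $\mathbb E\,g(B)\ge\gamma a$, where $a$ is the largest rank of a source.

It remains to enlarge the targets. Let $\Pi$ be the finite set of maps that assign a superset to each target. If $h$ has the copy property, Lemma 2 gives
$$\min_{\pi\in\Pi}\mathbb E\,h(\pi(B))=\mathbb E\,h^\uparrow(B)\le\mathbb E\,h^\uparrow(A)\le\mathbb E\,h(A).$$
The constant $h^\uparrow(\emptyset)$ cancels because the loss is 1.

By (P3), the vectors $\bigl(\mathbb E\,h(\pi(B))-\mathbb E\,h(A)\bigr)_{\pi\in\Pi}$ form a convex cone. We have just shown that it misses the open positive orthant. A separating hyperplane gives a distribution on $\Pi$ such that $T=\pi(B)$ satisfies $\mathbb E\,h(T)\le\mathbb E\,h(A)$ for every $h$ with the copy property.

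Taking $h(S)=\pm|S|$ gives $\mathbb E|T|=\mathbb E|A|$. Since $T\supseteq B$, we also have $\mathbb E\,g(T)\ge\gamma a$. □

## 5 Reducing the Rank of the Sources

**Definition 1** *An $(m,\rho,\lambda)$-certificate, for integers $m$ and $\rho$, is a partitioned certificate for $\mathcal H$ with loss $\lambda$ whose targets have size exactly $m$ and whose sources have size at most $m$ and rank at most $\rho$.*

**Theorem 8** *Let $\gamma\ge64$, and let $m$ be sufficiently large in terms of $\gamma$. If there is an $(m,\rho,\lambda)$-certificate with $\log^6m\le\rho\le m$, then there is an $(m,\rho',36\lambda)$-certificate with $\rho'\le64\rho/\gamma$.*

The constant 36 does not depend on $\gamma$. This is what makes iteration efficient.

**Corollary 9** *For every $\eta>0$ and all sufficiently large $m$, there is an $(m,\rho,\lambda)$-certificate with $\rho\le\log^6m$ and $\lambda\le m^\eta$.*

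**Proof.** Choose $\gamma$ with $(\gamma/64)^\eta\ge36$. The free matroid on $[m]$, with $A=B=[m]$, is an $(m,m,1)$-certificate. Apply Theorem 8 until $\rho<\log^6m$. After $N$ steps we have $1\le\rho\le m(64/\gamma)^N$. So the process stops, and $36^N\le m^\eta$. □

The rest of this section proves Theorem 8. Implicit constants may depend on $\gamma$.

### 5.1 Boxes

Take $(g,A,T)$ and $a$ from Lemma 7. Let $Q$ be the ground set of $g$, let $q=|Q|$, and put
$$\sigma=\lceil4q\ln(8m)\rceil,\qquad k=100q^2\sigma,\qquad a^*=\sigma ka,\qquad \tau=q\sigma k+10.$$
Both $a^*$ and $\tau$ are $O(\log^2m)$.

A *box* is an array $U=(U_{il})_{i\in[\sigma],\,l\in[k]}$ of subsets of $Q$. Define
$$\bar U_i=\bigcup_l\,U_{il}\times\{l\},\qquad [U]=\prod_i\bar U_i\subseteq(Q\times[k])^\sigma,\qquad c(U)=\sum_{i,l}g(U_{il}).$$
Write $\wedge$ and $\vee$ for entrywise intersection and union. Then $c$ is monotone and submodular, and $[U\wedge U']=[U]\cap[U']$. Also $c(U)\ge1$ unless $U$ is the *zero* box, whose entries are all empty.

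**Lemma 10** *For $m\ge100$ there are a set $\Omega\subseteq(Q\times[k])^\sigma$ and random subsets $A^*,B^*$ of $\Omega$ with the following properties, where $Z(U)=[U]\cap\Omega$.*

*(a) $\mathbb E\,h(B^*)\le18\,\mathbb E\,h(A^*)$ for every $h\in\mathcal H$ on $\Omega$.*

*(b) $|B^*|=m$ and $1\le|A^*|\le m$.*

*(c) Every value of $A^*$ lies in $Z(U)$ for some box with $c(U)\le a^*$.*

*(d) If $c(U)\le\gamma a^*/4$, then $Z(U)$ meets every value of $B^*$ in at most $\tau$ points.*

**Proof.** Let $\mathbf A$ and $\mathbf T$ be boxes with independent entries, distributed as $A$ and $T$ respectively. Let $\mu=\mathbb E|A|=\mathbb E|T|\ge1$. Both $[\mathbf A]$ and $[\mathbf T]$ have expected size $M=(k\mu)^\sigma\ge4m$.

Call $\mathbf T$ *typical* if $M/2\le|[\mathbf T]|\le3M/2$ and $c(\mathbf T)\ge\gamma a^*/2$. We have
$$\mathbb E\,|[\mathbf T]|^2\le(1+q^2/k)^\sigma M^2\le e^{0.01}M^2.$$
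Moreover, $c(\mathbf T)$ has mean at least $\gamma a^*\ge\sigma k$ and variance at most $\sigma kq^2$. By Chebyshev's inequality, $\mathbf T$ is typical with probability at least $0.9$.

Put each point into $\Omega$ independently with probability $4m/M$. Call $\mathbf T$ *good* if it is typical and $|Z(\mathbf T)|\ge m$. Consider three events over the choice of $\Omega$.

1. *$\mathbf T$ is good with probability at least $1/2$.* For typical $\mathbf T$, the binomial variable $|Z(\mathbf T)|$ has mean at least $2m$. It is below $m$ with probability at most $2/m\le0.02$. By Markov's inequality, this event fails with probability at most $0.24$.
2. *$\mathbb E_{\mathbf A}|Z(\mathbf A)|\le8m$.* This fails with probability at most $1/2$.
3. *Every box $W$ with $|[W]|\le M/(4m)$ has $|Z(W)|\le\tau$.* There are $2^{q\sigma k}$ boxes, and each fails with probability at most $1/\tau!\le2^{1-\tau}$. So this event fails with probability at most $2^{-9}$.

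Fix $\Omega$ satisfying all three. When all entries of $U$ except $U_{il}$ are fixed, $Z(U)$ has the form $W_0\cup P(U_{il})$ for fixed sets $W_0$ and $P_x$. By (P2), we may replace the entries of $\mathbf T$ one at a time to obtain
$$\mathbb E\,h(Z(\mathbf T))\le\mathbb E\,h(Z(\mathbf A))\qquad(h\in\mathcal H).$$

Let $B^*$ be an $m$-element subset of $Z(\mathbf T)$, with $\mathbf T$ conditioned to be good. Then $\mathbb E\,h(B^*)\le2\,\mathbb E\,h(Z(\mathbf A))$.

Split each $Z(\mathbf A)$ into $\lceil|Z(\mathbf A)|/m\rceil$ non-empty pieces of size at most $m$. The expected number of pieces is at most 9. It is positive, as the last inequality shows for $h(S)=|S|$. Let $A^*$ be a piece chosen with probability proportional to that of its box. Subadditivity gives $\mathbb E\,h(Z(\mathbf A))\le9\,\mathbb E\,h(A^*)$. This proves (a), (b) and (c).

For (d), let $\mathbf T$ be typical and put $W=U\wedge\mathbf T$. Since $g$ is a matroid,
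$$\sum_i|\bar{\mathbf T}_i\setminus\bar W_i|\ \ge\ c(\mathbf T)-c(W)\ \ge\ \gamma a^*/4\ \ge\ \sigma k/4.$$
As $|\bar{\mathbf T}_i|\le qk$, we get $|[W]|\le\frac32Me^{-\sigma/(4q)}\le M/(4m)$. The third event now applies. □

### 5.2 From transversals to whole sets

The following inequality bounds whole sets by random transversals of them.

**Lemma 11** *Let $h$ be a polymatroid and $S_1,\dots,S_m$ subsets of its ground set. Let $x_i\in S_i$ be independent random elements, where $x_i$ takes each value in $S_i$ with probability at least $1/m$. Then*
$$\frac1m\sum_ih(S_i)\le2\,\mathbb E\,h(\{x_1,\dots,x_m\}).$$

**Proof.** Put $X_i=\{x_1,\dots,x_i\}$. By submodularity, $h(S_i)\le h(X_{i-1})+\sum_{x\in S_i}h(\{x\}\mid X_{i-1})$. Taking expectations gives
$$h(S_i)\le\mathbb E\,h(X_m)+m\,\mathbb E\bigl[h(X_i)-h(X_{i-1})\bigr].$$
Now average over $i$. □

Let $B^*_j$ ($j\in J$) be the values of $B^*$. Let $V$ be the set of all families $v=(v_j)_{j\in J}$ of functions $v_j:\Omega\to\mathbb Z_m$. For $x\in\Omega$ and $v\in V$, define the *cell*
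$$[x,v]=\bigl(x,\ (v_j)_{j:\,x\notin B^*_j}\bigr).$$
Let $I$ be the set of cells. To draw a random cell, draw $j$ according to $B^*$, a uniform $x\in B^*_j$, and a uniform $v$.

Now take the given $(m,\rho,\lambda)$-certificate, with matroid $f$ and sources $A_d$ ($d\in D$). Fix surjections $\pi_d:\mathbb Z_m\to A_d$. Take a $(1,2m)$-sparse $(I,D)$-lift. For each part $u$, take a copy of $f$ on its own ground set $E_u$, and let $F_0$ be the direct sum of these copies.

A hub $G$ of type $d$ has one *block* for each cell $i$, namely the copy of $A_d$ in its neighbor of type $i$. For $v\in V$ and $x\in\Omega$, define
$$\iota_{G,v}(x)=\text{the element }\ \pi_d\Bigl(\sum_{j\in J}v_j(x)\Bigr)\ \text{ of block }[x,v]\text{ of }G.$$
The map $\iota_{G,v}$ sends distinct points to distinct blocks.

The new targets are the copies of the old targets. To draw one, draw a cell, a uniform part of that type, and an old target in that part. The new sources are the sets $\iota_{G,v}(A^*)$. Here $d$ is drawn as in the old certificate, $G$ is uniform of type $d$, and $v$ is uniform.

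We check the loss. Fix $G$, $j$ and all coordinates of $v$ except $v_j$. This fixes the $m$ cells $[x,v]$ with $x\in B^*_j$. As $v_j$ varies, the corresponding sums in $\mathbb Z_m$ are independent and uniform. So Lemma 11 applies to these $m$ blocks. For $h\in\mathcal H$ we obtain
$$\begin{aligned}
\mathbb E\,h(\text{new target})&\le\lambda\,\mathbb E_{G,i}\,h(\text{block }i\text{ of }G)\\
&\le2\lambda\,\mathbb E\,h(\iota_{G,v}(B^*))\\
&\le36\lambda\,\mathbb E\,h(\iota_{G,v}(A^*)).
\end{aligned}$$
The first step uses the old certificate in each part, and the perfect matchings of the lift. The last step is Lemma 10(a).

### 5.3 The new matroid

It remains to lower the rank of the new sources while keeping the new targets independent. Put $w=\lceil32\rho/(\gamma a^*)\rceil$. Since $\rho\ge\log^6m$ and $m$ is large,
$$w\ge2\tau\log(8m)+2\qquad\text{and}\qquad\rho':=wa^*\le64\rho/\gamma.\tag{9}$$

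Fix a hub $G$. A family $(U^v)_{v\in V}$ of boxes has cost, support and discount
$$\theta=w\sum_vc(U^v),\qquad Z=\bigcup_v\iota_{G,v}(Z(U^v)),\qquad \nu=\sum_v|Z(U^v)|-\theta.$$

**Lemma 12** *If $\theta\le8\rho$, then $\nu\le F_0(Z\setminus S)-\theta/2$ for every block $S$ of $G$.*

**Proof.** Let $V_0$ index the non-zero boxes, so $|V_0|\le8m$. Every box in the family has $c(U^v)\le8\rho/w\le\gamma a^*/4$.

Every non-empty $V'\subseteq V_0$ has a member $v$ that is distinguished from all the others by a set $J'$ of at most $\log(8m)$ coordinates. To find it, repeatedly choose a coordinate on which the remaining members disagree, and keep those with its least frequent value. Each step at least halves the set.

If $[x,v]=[x,v']$ for another $v'\in V'$, then $x\in B^*_j$ for every $j$ with $v_j\ne v'_j$. In particular, $x\in B^*_j$ for some $j\in J'$. By Lemma 10(d), at most $\tau\log(8m)$ points of $Z(U^v)$ lie in these sets. At most one further point is mapped into $S$. All remaining points are mapped into distinct blocks that no other member of $V'$ uses.

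Remove the members of $V_0$ one at a time in this way. The number of blocks met by $Z\setminus S$ is at least
$$\sum_{v\in V_0}\bigl(|Z(U^v)|-\tau\log(8m)-1\bigr)\ \ge\ \sum_v|Z(U^v)|-\theta/2,$$
by (9). These blocks lie in distinct parts and $f$ is loopless. So the same lower bound holds for $F_0(Z\setminus S)$. □

A *state* of $G$ is either a family of boxes of cost at most $4\rho$, or the *full* state. The full state has as support the union $\bar G$ of all blocks of $G$, and discount $F_0(\bar G)-2\rho$. A state is *active* unless it is the family of zero boxes.

Every active state $(Z_G,\nu_G)$ satisfies
$$\nu_G\le F_0(Z_G\setminus S)-1\qquad\text{for every block }S\text{ of }G.\tag{10}$$
For a family of boxes this follows from Lemma 12. For the full state it holds because $F_0(S)\le\rho$.

A pattern assigns a state to each hub, with at most $2m$ hubs active. Its support is $Z=\bigcup_GZ_G$, and its discount is $\nu=\sum_G\nu_G$. We apply Lemma 3 to these patterns with $R=m$.

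Take any part $u$ as the root and order the active hubs. Apply (10) to each, letting $S$ be the block in its old neighbor if it has one. Every other block of the hub lies in a part that is new for it. Since $F_0$ is a direct sum, every $W\supseteq Z$ satisfies
$$F_0(W)-\nu\ \ge\ F_0(W\cap E_u)+(\text{number of active hubs}).\tag{11}$$
Thus values are non-negative, and a pattern of value less than $m$ has fewer than $m$ active hubs.

We verify (5), first for two states of a single hub. If one is full, take the full state as the join and the other state as the meet. Otherwise take $U_1^v\wedge U_2^v$ and $U_1^v\vee U_2^v$ for each $v$. Then $\theta_\wedge\le4\rho$ and $\theta_\wedge+\theta_\vee\le\theta_1+\theta_2\le8\rho$. Hence
$$\nu_\wedge+\nu_\vee-\nu_1-\nu_2\ \ge\ \sum_v\bigl|Z(U_1^v\vee U_2^v)\setminus(Z(U_1^v)\cup Z(U_2^v))\bigr|\ \ge\ F_0(Z_\vee\mid Z_1\cup Z_2).$$
If $\theta_\vee>4\rho$, Lemma 12 shows that the join has value at least $2\rho$. Replace it by the full state, whose value is $2\rho$. The inequality in (5) depends on the join only through its value, so it is preserved.

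Now take two patterns of value less than $m$, and form the meet and join at each hub. Fewer than $2m$ hubs are active in either result. Summing over hubs and using the submodularity of $F_0$ gives (5).

Lemma 3 yields a matroid $F$. By (11), $F(W)=\min\{m,F_0(W)\}$ for $W\subseteq E_u$. So the new targets are independent, and they partition the ground set.

Each new source lies in $\iota_{G,v}(Z(U))$ for a box with $c(U)\le a^*$. The family consisting of this one box has cost at most $\rho'\le\rho$, so it is a state. The corresponding pattern has value at most $\rho'$. Hence every new source has rank at most $\rho'$. This proves Theorem 8. □

## 6 Lower Bound

**Proof (of Theorem 1).** We may assume $\epsilon<1$. By Corollary 9 with $\eta=\epsilon/2$, we can fix $m$ and an $(m,\rho,\lambda)$-certificate with
$$\frac m{\lambda(6\rho+1)}\ \ge\ (3m)^{1-\epsilon}.$$

Given $n$, let $t$ be the largest integer with $(3m)^{3t}\le n$. Apply Proposition 5 to the class $\mathcal H$, with $\Lambda=6$, $a=\rho$ and $w_0=s=p=m$. Since $\ell=O(t2^t)$, the requirement $n\ge22\,\ell m^{3t+3}$ holds for large $n$.

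We obtain a certificate $(g,A',B')$ on $[n]$ with loss $\lambda^t$. For large $n$ its rank is at most $\frac12\ell m^{t+1}\le(3m)^t\le n^{1/3}$. Moreover,
$$g(A')\le\ell m\,(6\rho+1)^t\qquad\text{and}\qquad g(B')=\tfrac12\ell m^{t+1}.\tag{12}$$
The equality holds with probability 1, because the lower bound on $\mathbb E\,g(B')$ equals the upper bound on the rank.

By (2), any self-adhesive approximation to $g$ has
$$\alpha\ \ge\ \frac12\Bigl(\frac m{\lambda(6\rho+1)}\Bigr)^t\ \ge\ \frac12\Bigl(\frac{n^{1/3}}{3m}\Bigr)^{1-\epsilon}\ \ge\ n^{1/3-\epsilon}\tag{13}$$
for all sufficiently large $n$. □

## 7 Applications

Throughout this section, $\epsilon>0$ is fixed and $n$ is sufficiently large.

### 7.1 Shannon-Type Inequalities

An inequality is *Shannon-type* if it holds for every polymatroid. Writing out the expectations in the certificate of Section 6 gives an inequality
$$\sum_Sb_S\,h(S)\le\sum_Sa_S\,h(S),\qquad a_S,b_S\ge0,$$
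which holds for the entropy function of any $n$ random variables. By (13), it does not become Shannon-type when its right side is multiplied by any factor less than $n^{1/3-\epsilon}$.

### 7.2 Output Size Bounds

A disjunctive Datalog rule is specified by two families $\mathcal A$ and $\mathcal B$ of sets of variables, which form its body and its head. For a class $\mathcal C$ of set functions, let
$$\beta(\mathcal C)=\sup\Bigl\{\,\min_{B\in\mathcal B}h(B)\ :\ h\in\mathcal C,\ \ h(A)\le1\text{ for all }A\in\mathcal A\,\Bigr\}.$$

Suppose that each input relation has at most $N$ tuples. Abo Khamis, Ngo and Suciu [1, Theorem 1.5] show that the output size is at most $N^{\beta(\mathcal C)}$ when $\mathcal C$ is the closure of the entropy functions, and that this bound is asymptotically tight. The running time guarantee of their algorithm has the exponent obtained when $\mathcal C$ is the class of all polymatroids.

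Let $\mathcal A$ consist of the values of $A'$ and all singletons. Let $\mathcal B$ consist of the values of $B'$ that have positive probability. The certificate shows that the entropic exponent is at most $\lambda^t$. By (12), a multiple of $g$ shows that the polymatroid exponent is at least $\frac12(m/(6\rho+1))^t$. By (13), the second exponent is at least $n^{1/3-\epsilon}$ times the first.

## A Appendix

### A.1 Proof of Lemma 2

For any submodular $h$, the function $h^\uparrow$ is monotone. It is also submodular, as one sees by taking the intersection and union of two minimizers. Inequality (4) is unaffected by adding a constant, so it suffices to prove (4) for $h^\uparrow$.

Fix $S_1,\dots,S_4$, and choose $Y\supseteq S_1\cup S_2$ minimizing $h(Y)$. Take $\tilde h$ as in (3). Let $S_5\subseteq E'$ be the copy of $S_3$, and put $\psi=\tilde h^\uparrow$.

For $T\subseteq E\cup E'$, submodularity, (3) and the choice of $Y$ give
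$$\tilde h(T)-h(T\cap E)\ \ge\ \tilde h(T\cup E)-h(E)\ =\ h((T\cap E')\cup Y)-h(Y)\ \ge\ 0.$$
Hence $\psi$ agrees with $h^\uparrow$ on $E$, and likewise on $E'$.

If $T\supseteq S_1\cup S_2$, then $h(T\cap Y)\ge h(Y)$, so $\tilde h(T\cup Y)\le\tilde h(T)$. Together with (3), this gives
$$\psi_{12345}\ge\psi_{1234}+\psi_{125}-\psi_{12}.$$

Write $I(x;y\mid z)=\psi_{xz}+\psi_{yz}-\psi_{xyz}-\psi_z$, omitting $z$ when it is empty. These quantities are non-negative and obey the chain rule. We have shown that $I(5;34\mid12)=0$. What follows is the standard derivation of (4) from this fact [20, 15].

Put $\omega=I(5;1\mid2)+I(5;2\mid1)$. For every $z$, expanding both sides gives
$$I(5;12\mid z)=I(5;1\mid2z)+I(5;2\mid1z)+I(1;2\mid z)-I(1;2\mid5z).\tag{14}$$
For $z\in\{3,4\}$ we have $I(5;1\mid2z)\le I(5;1z\mid2)=I(5;1\mid2)$, and similarly with 1 and 2 exchanged. Thus $I(5;12\mid z)\le\omega+I(1;2\mid z)$.

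We also have
$$I(5;3)\le I(3;4)+I(5;3\mid4)\le I(3;4)+I(5;123\mid4)=I(3;4)+I(5;12\mid4).$$
Therefore
$$I(5;12)\le I(5;3)+I(5;12\mid3)\le2\omega+I(3;4)+I(1;2\mid3)+I(1;2\mid4).$$

By (14) with $z$ empty, the left side equals $\omega+I(1;2)-I(1;2\mid5)$. In terms that involve only 1, 2 and 5, we may replace 5 by 3. This gives
$$I(1;2)\le2I(1;2\mid3)+I(1;3\mid2)+I(2;3\mid1)+I(1;2\mid4)+I(3;4),$$
which expands to (4). □

### A.2 Proof of Lemma 3

The function $F$ is integral and monotone, and $0\le F\le F_0$. It remains to prove submodularity for two sets $S_1$ and $S_2$. If either has $F(S_i)=R$, this follows from monotonicity and $F\le R$.

Otherwise let $(Z_i,\nu_i)$ attain $F(S_i)$, and put $W_i=S_i\cup Z_i$. Both patterns have value less than $R$. By the submodularity of $F_0$ and (5),
$$\begin{aligned}
F(S_1)+F(S_2)&\ge F_0(W_1\cap W_2)+F_0(W_1\cup W_2)-\nu_1-\nu_2\\
&\ge F_0(W_1\cap W_2)-\nu_\wedge+F_0(W_1\cup W_2)+F_0(Z_\vee\mid Z_1\cup Z_2)-\nu_\vee\\
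&\ge F_0((S_1\cap S_2)\cup Z_\wedge)-\nu_\wedge+F_0(S_1\cup S_2\cup Z_\vee)-\nu_\vee\\
&\ge F(S_1\cap S_2)+F(S_1\cup S_2).
\end{aligned}$$
□

### A.3 Proof of Lemma 4

For the first statement, take the free group with generators $g_{id}$ for $(i,d)\in I\times D$. Free groups are residually finite. So there is a finite quotient in which no non-empty reduced word of length at most $2K$ is trivial. For each element $x$ of this quotient, join the part $(i,x)$ to the hub $(d,xg_{id})$.

A cycle in this lift spells a reduced word, so there is no cycle of length at most $2K$. Any $K$ hubs, together with all parts, therefore induce a forest. Root each component, using the prescribed root in its own component. Order the hubs by distance from the root of their component, starting with the prescribed root if it is a hub. The only possible old neighbor of a hub is its parent.

For the second statement, let $L=16\cdot2^{|I|}|D|K^2$ and choose the matchings independently and uniformly. Call a set of $b$ hubs, $1\le b\le K$, *bad* if each of its members has at least four neighbors that are adjacent to other members.

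Expose the $|I|b$ edges of a given set one at a time. If the set is bad, at least $4b$ edges end in parts that are reached more than once. So at least $2b$ edges end in a part that was already reached. Each edge does so with conditional probability at most $b/(L-b)\le2K/L$. The probability that a bad set exists is therefore at most
$$\sum_{b\ge1}(|D|L)^b\,2^{|I|b}\,(2K/L)^{2b}=\sum_{b\ge1}4^{-b}<1.$$

Fix a lift with no bad set. Given at most $K$ hubs, repeatedly remove one that shares at most three neighbors with the rest, and reverse the order of removal. Each hub then shares at most three neighbors with earlier hubs. Any two hubs share at most three neighbors, so moving a root hub to the front adds at most three old neighbors to each hub. A root part adds at most one. Hence the lift is $(6,K)$-sparse. □
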